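# A Polynomial Lower Bound for the Classical AMG V-cycle with Any Level-Independent Strength Tolerance for Caputo-Riesz Fractional Diffusion on Nonuniform Meshes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how far the convergence theory of classical algebraic multigrid (AMG) for one-dimensional time-space Caputo-Riesz equations extends beyond uniform meshes. Firstly, we prove that the two-grid method with a fixed positive strength tolerance converges uniformly on arbitrarily graded meshes, provided that $\tau^\alpha\ge c_0h^{2\beta}$ and the two boundary elements are no shorter than their neighbors. Secondly, for every $\beta\in(1/2,1)$ we construct strongly graded meshes on which the Ruge-Stüben setup can be followed level by level. Finally, for time steps bounded away from zero, we show that on these meshes with $M$ elements the V-cycle with a fixed number of pointwise sweeps needs at least a constant times $M^{c_\beta}$ iterations to halve some error, where $c_\beta>0$. This holds on each mesh simultaneously for all level-independent tolerances $\theta\in[0,1]$. Hence no formula for such a tolerance makes the V-cycle robust on all meshes.

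## 1. Introduction

Space-fractional diffusion equations lead to dense and ill-conditioned linear systems, and multigrid is among the most effective ways to solve them. Pang and Sun [2] develop a geometric multigrid method for uniform grids. Borthagaray et al. [3] construct robust BPX preconditioners for fractional Laplacians. Faustmann et al. [4] prove uniform contraction of geometric multigrid on adaptive bisection meshes. All of these methods use a mesh hierarchy. Classical AMG [5, 6] needs only the matrix and a strength-of-connection tolerance $\theta$.

Yue et al. [1] apply classical AMG to a finite element (FE) scheme for the Caputo-Riesz fractional diffusion equation (CR-FDE). On uniform spatial meshes they prove two-grid convergence from the M-matrix property. They also observe that small tolerances are very harmful, and propose the reference formula $\theta=c_{13}/c_{12}+\epsilon_0$ in terms of the first matrix row. Chen et al. [7] give the stiffness matrix on nonuniform meshes. Since AMG is meant for such meshes, one may ask whether the theory of [1] extends to them, and whether some better formula makes the whole V-cycle robust.

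It is well known that two-grid convergence does not imply uniform V-cycle convergence [9, 10]. The closest earlier example is that of Brandt [8] and Ruge and Stüben [5], where piecewise constant interpolation inflates the coarse energy on every level. We use the same mechanism. In that example, however, the interpolation is prescribed by hand, whereas ours must be produced by the algorithm, whatever its tolerance. Wong [11] gives divergent V-cycles under a non-variational coarse scaling, which does not occur here. We know of no earlier lower bound for Ruge-Stüben AMG that survives optimization over $\theta$.

We consider, on $\Omega=(0,1)$,
$$
{}_0^CD_t^\alpha u=\frac{\partial^{2\beta}u}{\partial|x|^{2\beta}}+f,\qquad u|_{\partial\Omega}=0,\qquad u(\cdot,0)=u_0,
$$
with $\alpha\in(0,1)$ and $\beta\in(1/2,1)$.

Section 2 describes the matrix and the algorithm. Section 3 extends two-grid convergence to graded meshes, under conditions on the time step and the two boundary elements. Section 4 constructs the pieces of the counterexample. Section 5 proves the main result, Theorem 2, and Section 6 concludes.

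## 2. Finite element matrix and classical AMG for the CR-FDE

The constants hidden in $\lesssim$, $\gtrsim$ and $\simeq$ depend only on $\beta$. We write $\gamma=2\beta-1\in(0,1)$ and $\kappa=\gamma(1+\gamma)$.

### 2.1. Reminder about the fractional energy

For continuous piecewise linear functions on $\mathbb R$ with compactly supported derivatives, let
$$
B(u,v)=\iint u'(x)v'(y)|x-y|^{-\gamma}\,dx\,dy .
$$
Denote by $G(I,J)$ the mean of $|x-y|^{-\gamma}$ over $I\times J$. Then $B(u,v)$ is the sum, over pairs of elements, of $G(I,J)$ times the increments of $u$ on $I$ and of $v$ on $J$. For nonoverlapping $I,J$,
$$
G(I,I)=g_0|I|^{-\gamma},\qquad G(I,J)\le\min\{g_1|I|^{-\gamma},\,g_1|J|^{-\gamma},\,\operatorname{dist}(I,J)^{-\gamma}\},\tag{1}
$$
where $g_1=1/(1-\gamma)$ and $g_0=2g_1/(2-\gamma)>g_1$. We also use the scaled Morrey inequality (see [12], Theorem 8.2): for $\gamma'\in\{\gamma/2,\gamma\}$ and any interval $J$,
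$$
\operatorname{osc}(v,J)^2\lesssim|J|^{\gamma'}\iint_{J\times J}\frac{|v(x)-v(y)|^2}{|x-y|^{2+\gamma'}}\,dx\,dy.\tag{2}
$$

**Lemma 1.** *We have*
$$
|v(x)-v(y)|^2\lesssim|x-y|^\gamma B(v,v).\tag{3}
$$
*Now let $0\le u,v\le1$. If $u=0$ on $[p,\infty)$ and $v=0$ on $(-\infty,q]$ with $p\le q$, then*
$$
0\le-B(u,v)=\kappa\iint\frac{u(x)v(y)}{|x-y|^{2+\gamma}}\,dx\,dy\le(q-p)^{-\gamma}.\tag{4}
$$
*If $u,v$ are linear on $[p,p+H]$, $u=0$ on $[p+H,\infty)$ and $v=0$ on $(-\infty,p]$, then*
$$
-B(u,v)\le H^{-\gamma}\int_0^\infty v(p+Hs)g(s)\,ds\lesssim H^{-\gamma},\tag{5}
$$
*where $g\ge0$ is an integrable function depending only on $\beta$.*

**Proof.** The kernel $|x-y|^{-\gamma}$ is the integral of $\kappa(s'-s)^{-2-\gamma}$ over $s<\min(x,y)$, $s'>\max(x,y)$. Hence
$$
B(u,v)=\kappa\iint_{x<y}\frac{(u(y)-u(x))(v(y)-v(x))}{(y-x)^{2+\gamma}}\,dx\,dy.\tag{6}
$$
This gives (4), and together with (2) it gives (3).

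For (5), scale to $p=0$, $H=1$. The pairs with $y\le1$ contribute to $-B(u,v)$ at most a constant times $v(1)=2\int_0^1v$. For $y>1$ only $x<1$ matters, and the numerator for $-B$ is at most $\min(1,1-x)v(y)$. There we take $g(y)=\kappa\int_{-\infty}^1\min(1,1-x)(y-x)^{-2-\gamma}dx$, which is integrable on $(1,\infty)$. ∎

### 2.2. The coefficient matrix and the algorithm

Let $0=x_0<\dots<x_M=1$, $h_i=x_i-x_{i-1}$ and $h=\max h_i$. Let $\phi_i$ be the interior hat functions and $M_h$ the mass matrix. A time step of length $\tau$ in the scheme of [1] requires a solve with
$$
C=M_h+\zeta A,\qquad a_{ij}=B(\phi_i,\phi_j),\qquad \zeta=-\frac{\Gamma(3-\alpha)\,\tau^\alpha}{4\cos(\beta\pi)\Gamma(2-2\beta)}\simeq\tau^\alpha .
$$

**Lemma 2.**

1. *If $h_{i+1}\le h_i$, then $-a_{i,i+1}\gtrsim h_{i+1}^{-\gamma}$. The mirrored statement also holds.*
2. *Let $i<j$, and let $u,v$ be piecewise linear on the mesh with values in $[0,1]$. If $u=0$ on $[x_{i+1},\infty)$ and $v=0$ on $(-\infty,x_{j-1}]$, then $-B(u,v)\lesssim(x_j-x_i)^{-\gamma}$.*

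**Proof.** By (4), $a_{i,i+1}$ can only increase when $h_i$ is reduced to $h_{i+1}$ and $h_{i+2}$ is reduced to $0$. Direct integration gives the limiting value
$$
-\frac{\gamma(2-2^{1-\gamma})}{(1-\gamma)(2-\gamma)}\,h_{i+1}^{-\gamma},
$$
which proves the first part. For the second, at least a third of $[x_i,x_j]$ is occupied by its first element, by its last element, or by the part between them. Apply (5) in the first two cases and (4) in the third. ∎

**Algorithm 1.** The classical AMG method [5, 6] with tolerance $\theta\in[0,1]$.

**Step 1.** Setup. Starting from level $0$, treat the current matrix $(c_{ij})$ as follows.

- **1.1** Put $m_i=\max_{j\ne i}(-c_{ij})$ and $S_i=\{j\ne i: c_{ij}<0,\ -c_{ij}\ge\theta m_i\}$. We say that $i$ *depends on* $j$ if $j\in S_i$.
- **1.2** First pass. The measure of a node is the number of undecided nodes depending on it plus twice the number of F-points depending on it. Make an undecided node of largest measure a C-point, and make all undecided nodes depending on it F-points. Repeat until all nodes are decided.
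- **1.3** Optional second pass. Visit each F-point $i$ at most once. If some F-point $j\in S_i$ has no C-point in $S_i\cap S_j$, turn either $i$ or one such $j$ into a C-point.
- **1.4** Direct interpolation. Let $\mathcal C_i$ be the set of C-points in $S_i$, and $c^\pm=\max(\pm c,0)$. An F-point $i$ receives the weights
$$
w_{ij}=\pi_i\frac{c_{ij}}{\sum_{k\in\mathcal C_i}c_{ik}}\quad(j\in\mathcal C_i),\qquad \pi_i=\frac{\sum_{k\ne i}c_{ik}^-}{c_{ii}+\sum_{k\ne i}c_{ik}^+}.
$$
- **1.5** With the resulting prolongation $P$, pass to $P^TCP$.

**Step 2.** Run V$(\varrho_1,\varrho_2)$-cycles with an exact coarsest solve. Each sweep is Gauss-Seidel in any order, or Jacobi with $0<\omega\le2/\rho(D^{-1}C)$, where $D$ is the diagonal of the matrix $C$ on that level.

We identify vectors with FE functions. The space on level $\ell$ is $V_\ell$. Its basis functions $\psi_i$ are indexed by the nodes surviving to that level, and $\psi_i(x_j)=\delta_{ij}$ at these nodes. The energy inner product and norm are $(\cdot,\cdot)_1$ and $\|\cdot\|_1$.

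## 3. Two-grid convergence analysis on graded meshes

**Theorem 1.** *There is $c_0=c_0(\beta)$ with the following property. Suppose that $M\ge3$ and*
$$
\tau^\alpha\ge c_0h^{2\beta},\qquad h_1\ge h_2,\qquad h_M\ge h_{M-1}.\tag{7}
$$
*Let $0<\theta\le1$, and take any splitting with $\mathcal C_i\neq\emptyset$ at every F-point. Then the two-grid V(0,1)-cycle with direct interpolation and Jacobi damping $\omega=1/4$ satisfies*
$$
1-\|E_{TG}\|_1^2\gtrsim\theta^{2\beta/(2\beta-1)}.
$$

**Proof.** We proceed in three steps. First, we locate the strong neighbors. Put $d_i=\min(h_i,h_{i+1})$. By (7), each node is joined to another interior node by an element of length $d_i$. For large $c_0$, Lemma 2.1 and (1) give $m_i\gtrsim\zeta d_i^{-\gamma}\gtrsim c_{ii}$. Lemma 2.2 then yields
$$
|x_i-x_j|\lesssim\theta^{-1/\gamma}d_i\qquad(j\in S_i).\tag{8}
$$

Next, we bound the interpolation error. Let $\chi_0,\chi_1$ be the boundary hat functions, continued by $1$ beyond their endpoints. The row sums of $C$ are
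$$
r_i=\int\phi_i\sum_j\phi_j-\zeta B(\phi_i,\chi_0)-\zeta B(\phi_i,\chi_1).
$$
All three terms are nonnegative by (1) and (4). Hence $0\le1-\pi_i\le r_i/c_{ii}$, and convexity gives
$$
c_{ii}\Big(v_i-\sum_jw_{ij}v_j\Big)^2\le c_{ii}\max_{j\in S_i}(v_i-v_j)^2+r_iv_i^2.\tag{9}
$$
Sum (2), with $\gamma'=\gamma/2$, over the triples $3I$ of all dyadic intervals $I$. Since $\sum_{I:\,x,y\in3I}|I|^{-\gamma/2}\lesssim|x-y|^{-\gamma/2}$, we obtain the standard estimate (cf. [13])
$$
\sum_I|I|^{-\gamma}\operatorname{osc}(v,3I)^2\lesssim B(v,v).\tag{10}
$$

By (8), each F-point $i$ can be assigned to a dyadic $I\ni x_i$ with $|I|\simeq\theta^{-1/\gamma}d_i$ such that $3I$ contains the nodes of $S_i$. The nodes assigned to one interval are $\gtrsim\theta^{1/\gamma}|I|$ apart, so there are $\lesssim\theta^{-1/\gamma}$ of them. Each has $c_{ii}\lesssim\zeta\theta^{-1}|I|^{-\gamma}$. The first terms in (9) therefore sum to $\lesssim\theta^{-1-1/\gamma}\zeta B(v,v)$.

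In $\sum r_iv_i^2$, the mass part is at most $3\|v\|_{L^2}^2$. By Lemma 2.2, the numbers $-B(\phi_i,\chi_0)$ with $2^k\le x_i<2^{k+1}$ sum to $\lesssim2^{-k\gamma}$. At these nodes $|v_i|\le\operatorname{osc}(v,[0,2^{k+1}])$. Thus (10) controls the $\chi_0$ part, and likewise the $\chi_1$ part. Writing $v_{\mathcal C}$ for the values at the C-points, we have proved
$$
\|v-Pv_{\mathcal C}\|_D^2\le\sigma_2\|v\|_1^2,\qquad\sigma_2\lesssim\theta^{-1-1/\gamma}.
$$

Finally, we apply the usual two-grid argument [6]. The even and the odd principal submatrices of $C$ are positive definite with nonpositive off-diagonal entries. Each is therefore at most twice its diagonal, so $C\le4D$. A Jacobi sweep thus reduces $\|e\|_1^2$ by at least $\frac14\|Ce\|_{D^{-1}}^2$. After coarse correction,
$$
\|e\|_1^2=(Ce,e-Pe_{\mathcal C})\le\sqrt{\sigma_2}\,\|Ce\|_{D^{-1}}\|e\|_1 .
$$
Hence $\|E_{TG}\|_1^2\le1-1/(4\sigma_2)$. ∎

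## 4. Construction of the meshes

Our aim is to make the coarse space constant on a long interval, although every basis function met on the way has large energy. Tiny clusters of nodes will control the level on which each point is eliminated.

### 4.1. Free meshes and timers

A *free mesh* is a finite subset of $\mathbb R$ with its hat functions, the first and the last being continued by $1$. Its matrix $(B(\phi_i,\phi_j))$ has zero row sums, so $\pi_i=1$. On each level the $\psi_i$ form a nonnegative partition of unity, and $a_{ij}=B(\psi_i,\psi_j)$ satisfies
$$
a_{ii}=\sum_{j\ne i}(-a_{ij}).\tag{11}
$$
Free meshes will arise as limits, so we allow arbitrary decisions at the threshold. In this section, $S_i$ is any nonempty set containing all $j$ with $-a_{ij}>\theta m_i$ and no $j$ with $-a_{ij}<\theta m_i$.

Take a finite set of *sites*. Replace each site by a cluster of nodes of diameter $O(\delta)$, shifting the rest so that the elements between sites keep their lengths. A node is *awake* if it is the only survivor of its cluster. A *timer* of base $b$ and depth $r$ is the cluster
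$$
\Big\{\sum_{q=1}^re_q\delta^q:\ e_q\in\{0,\dots,b-1\}\Big\}.
$$
It is *on schedule* on level $\ell\le r$ if, for each string $(e_1,\dots,e_{r-\ell})$, exactly one node with this string survives and the others have been interpolated from it alone. For $\ell<r$, survivors with the same first $r-\ell-1$ digits form a *group*. The first and last survivors are the *ends* of the timer, and the others are *inner* nodes.

By (1), (4) and Lemma 2.1, the matrix of the uniform free mesh with $b$ nodes has only negative off-diagonal entries. We call the base $b$ *admissible* if $b=2$, or if $\theta$ is at most half the smallest ratio of two such entries.

**Lemma 3.** *Fix the sites, the number of nodes and $\theta_0>0$. For sufficiently small $\delta$ and all $\theta\in[\theta_0,1]$, the following hold.*

1. *A node that is not awake depends only on nodes of its own cluster.*
2. *Suppose a timer of admissible base and depth $r$ has been on schedule up to level $\ell<r$. The entries between awake nodes and its inner nodes are $o(1)$ as $\delta\to0$, and no awake node depends on an inner node.*
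3. *If in addition $r-\ell\ge2$ or no node is awake, the timer is on schedule on level $\ell+1$. An end becomes a C-point whenever, at the time its group is decided, some awake undecided node or F-point depends on it.*

**Proof.** We use induction on the level. Part 1 on earlier levels implies that $\psi_i$ is constant on every cluster except its own. By (1), entries between different clusters stay bounded as $\delta\to0$. If $i$ is not awake, (3) and (11) give $m_i\to\infty$. This proves part 1, uniformly in the internal geometry of the clusters.

If $i$ is awake, $\psi_i$ is constant on all clusters. Then $\psi_i'$ is bounded, and $U(y)=\int\psi_i'(x)|x-y|^{-\gamma}dx$ has a modulus of continuity independent of $\delta$. By induction, the function $\psi_j$ of an inner node vanishes outside the timer and has total variation $2$. Hence $a_{ij}=\int U\psi_j'=o(1)$, while (3) and (11) bound $m_i$ away from zero. This proves part 2.

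For part 3, put $p=r-\ell$. By (1), $\delta^{p\gamma}a_{ij}$ tends to the corresponding entry of the uniform $b$-node matrix if $i,j$ lie in one group. It tends to zero for all other $j$. So each member of a group depends exactly on the other members, and the first pass picks exactly one of them.

Before that pick, inner members have measure $b-1$, whereas an end as in the statement has measure at least $b$. If $p\ge2$, a group contains at most one end, so this end is picked. Consequently an F-point in the timer has no F-point dependents outside its group. Within the group all F-points share the C-point, and the second pass leaves the timer unchanged. ∎

**Lemma 4.** *Let all clusters be timers of admissible bases. Suppose that on level $\ell$ each timer with a survivor has been on schedule, and has depth $\ell$ or at least $\ell+2$. Assume, for some $b$, that*

- *(H1) each awake node depends on an end of a timer of base $b$;*
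- *(H2) if an awake node depends on another, the two depend on a common end;*
- *(H3) fewer than $(b-1)/2$ nodes depend on any awake node.*

*Then all awake nodes become F-points and are interpolated from exactly the ends on which they depend. The other timers with survivors stay on schedule up to level $\ell+2$.*

**Proof.** An awake node has measure below $b-1$, so it is not picked while the end in (H1) is undecided. If it is still undecided when the group of that end is decided, the end is picked and the node becomes an F-point. By Lemma 3.3, all ends on which awake nodes depend are C-points. By (H2), the second pass changes nothing. No node is awake on level $\ell+1$, so Lemma 3.3 applies again. ∎

### 4.2. Bridges, blocks and modules

Put $t_0=\kappa/(50\cdot12^3)$ and $K=\lceil t_0^{-1/\gamma}\rceil+3$. The further constants
$$
\sigma,\quad b_0,\quad\theta_1,\quad\mu,\quad W,\quad R,\quad N
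$$
depend only on $\beta$ and will be fixed in this order. We require $\sigma\le1/3$, and $\theta_1$ so small that $b_0$ is admissible for $\theta\le\theta_1$. We set $\Lambda=R/\sigma$ and take an integer $N\ge K\Lambda$.

There are two types of *bridge*.

- A *plain bridge* is one element of length $2$. It is used for $\theta\in[\theta_1,1]$, with timers of base $2$.
- A *tuned bridge* with parameter $\vartheta\le\theta_1$ consists of five elements of lengths $1,d,1,d,\sigma$, where $\vartheta g_0d^{-\gamma}=3t_0$. It is used for $\theta\in[\vartheta/2,\vartheta]$, with timers of base $b_0$. Its four interior sites form the *twin* pairs $z_1,z_2$ and $z_3,z_4$. We take $\theta_1$ so small that $d\le\sigma$.

The twins raise $m_i$ to about $t_0/\theta$. The threshold $\theta m_i$ is then of fixed size however small $\theta$ is.

Fix one bridge. A *block of order $0$* is a single site. A *block of order $k+1$* consists of $N$ blocks of order $k$, joined by $N-1$ bridges dilated by $\Lambda^k$. The last site of a block is its *anchor*. In a block of order $k+1$, the interior sites of the joining bridges carry timers of depth $2Nk$. For $s<N$, the anchor of the $s$-th sub-block carries a timer of depth $2Nk+2s$.

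A *module of order $n\ge2$* is a block of order $n$ whose anchor has depth $L=2Nn$, together with one element of length $\Lambda^n$ on each side. Its two outermost sites carry *guards*, which are timers of base $2$ and depth $L+n$.

Three properties follow from the definitions:

- A block of order $k\ge1$ has length at least $K^k\Lambda^k$.
- The two elements flanking a block of order $k+1$ have length at least $R\Lambda^k$.
- A module has at most $Q^n$ nodes, for an integer $Q=Q(\beta)$.

**Lemma 5.** *Let $\theta\ge\theta_0$ lie in the range of the bridge, and let $\delta$ be sufficiently small. On level $L$ the block of order $n$ has exactly one survivor, and all its nodes have been interpolated from this survivor alone. On all levels below $L$, every diagonal entry satisfies $a_{ii}\gtrsim\Lambda^{-n\gamma}$.*

**Proof.** We prove the following statement by induction on $k$.

> On level $2Nk$, the timers of depth at least $2Nk$ have been on schedule, and the others have no survivor. Interpolation has so far taken place only within single timers and within blocks of order $k$.

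The case $k=0$ is trivial. Assume the statement for $k$, rescale so that $\Lambda^k=1$, and consider any block of order $k+1$. Number its sub-blocks and their anchors by $s=1,\dots,N$, and let bridge $s$ join sub-blocks $s$ and $s+1$. The basis functions of anchor $s$ sum to $1$ on sub-block $s$ and vanish beyond the two adjacent elements. We divide the induction step into three parts.

*Part 1: elimination of the bridge nodes.* For plain bridges no node is awake on level $2Nk$, and there is nothing to do. For tuned bridges the awake nodes are the bridge nodes.

By (1), the entry between twins is $-g_0d^{-\gamma}+O(\sigma^{-\gamma})$. By (5), every other entry in the row of a bridge node $z$ satisfies $-a_{zj}\lesssim\sigma^{-\gamma}$. For small $\theta_1$, therefore,
$$
t_0<\theta m_z<4t_0.\tag{12}
$$
For large $R$, (5) shows that $z$ depends on no node outside the block. By (4), it depends only on nodes whose supports lie within distance $t_0^{-1/\gamma}$ of its own. This bounds the number of dependents of an awake node, and we choose $b_0$ so that (H3) holds.

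Consider first $z_4$ in bridge $s$. Its support has length at most $3\sigma$. Apart from those of $z_3$ and of anchor $s+1$, all other basis functions are bounded by $\min\{1,\operatorname{dist}(\cdot,\operatorname{supp}\psi_{z_4})\}$. By (4), their entries with $z_4$ are $O(\sigma^{1-\gamma})$. For small $\sigma$, these connections are weak in the row of any awake node.

Let $\chi$ be the sum of the functions of anchor $s+1$. By (1),
$$
-B(\psi_{z_4},\chi)\ge(g_0-g_1)\sigma^{-\gamma}-g_1 .
$$
Inner nodes contribute $o(1)$, so one end $j$ has $-a_{z_4j}\gtrsim\sigma^{-\gamma}$. Apply (5) on the last element $[p,p+\sigma]$ of the bridge to get $\int_0^\infty\psi_j(p+\sigma y)g(y)\,dy\gtrsim1$. Since $g$ is integrable and $0\le\psi_j\le1$, there is $y_0$ with
$$
\int_0^{y_0}\psi_j(p+\sigma y)\,dy\gtrsim1.
$$
Here $y_0$ and the constants are independent of $\sigma$. Moreover, $\psi_{z_3}\ge1/2$ on an interval of length $\sigma$ within distance $3\sigma$ of $p$. Thus (4) gives $-a_{z_3j}\gtrsim\sigma^{-\gamma}$. For small $\sigma$, both $z_3$ and $z_4$ depend on $j$.

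Now let $z\in\{z_1,z_2,z_3\}$. Its function has integral $1/2$ over an adjacent unit element. By (4), (12) and the choice of $t_0$, we have:

> (V) The node $z$ depends on every end whose function does not overlap $\psi_z$ and has integral at least $1/5$ within distance $10$ of $z$.

The function $\chi$ has integral at least $1/2$ over the unit interval starting at the left endpoint of sub-block $s+1$. One end $j_{s+1}$ carries at least $1/5$ of this integral. By (V), the nodes $z_1,z_2,z_3$ of bridge $s$ depend on $j_{s+1}$. This proves (H1), and it proves (H2) within one bridge.

If $k\ge1$, different bridges are at least $K$ apart and there is no dependence between them. If $k=0$, the sub-blocks are single timers, and $j_s$ is the right end of anchor $s$. Let $z$ in bridge $s$ depend on $z'$ in bridge $s'\ne s$. Neither is of type $z_4$. There are two cases.

- If $|s-s'|=1$, both depend on $j_{\max(s,s')+1}$ by (V).
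- If $|s-s'|\ge2$, let $r=s'\pm1$ lie between $s$ and $s'$. By (V), $z'$ depends on $j_r$. In the limit $d=\delta=0$, the functions of $j_r$ and $z'$ both have integral $1/2$, and that of $j_r$ lies between those of $z$ and $z'$. Hence (4) gives $-a_{zj_r}>-a_{zz'}$. As $|s-s'|\le K$, only finitely many relative positions occur, so the strict inequality persists for small $\theta_1$ and $\delta$. Thus $z$ also depends on $j_r$.

So (H2) holds, and Lemma 4 applies.

*Part 2: an energy bound.* Let $v\in V_{2Nk+1}$ have values in $[0,1]$, and suppose that it equals $1$ on the timer of anchor $s$ and $0$ on that of anchor $s+1$. We claim that
$$
B(v,v)\ge\mu/\theta,\tag{13}
$$
with $\mu>0$ independent of $W$, $R$ and $N$.

For a plain bridge, $v$ vanishes on sub-block $s+1$. Then (3) gives $B(v,v)\gtrsim1\ge\theta_1/\theta$.

For a tuned bridge, $v(z_4)=0$, since $z_4$ is interpolated from anchor $s+1$ only. The right end $j$ of anchor $s$ has integral $1/2$ on the first element of the bridge. So $-a_{z_3j}>4t_0$, as in (V). By (4) and (5), the entries between $z_3$ and all ends are nonpositive with sum $O(\sigma^{-\gamma})$. Hence $v(z_3)\ge w_{z_3j}\gtrsim t_0\sigma^\gamma$. Applying (3) between $z_3$ and $z_4$ gives $B(v,v)\gtrsim d^{-\gamma}\gtrsim1/\theta$, which proves (13).

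*Part 3: elimination of the anchors.* Let $X_s$ be the position of anchor $s$. Up to $o(1)$, these positions have a constant spacing $H\ge2$. After Part 1, the functions of anchor $r$ vanish to the left of $X_{r-K}$ and to the right of $X_{r+K}$, whenever these anchors exist. For $1<r<N$ they also vanish outside $[X_1,X_N]$.

On level $2Nk+2s$, with $1\le s<N$, the only awake node of the block is the survivor $i$ of anchor $s$. We show by induction on $s$ that it depends only on ends of the anchors $r$ with $s<r\le s+W$ or $r=N$. There are at most $2W+2$ such ends. Take $W\ge4K$. The remaining survivors are of three kinds.

- *Nodes outside the block.* By (5), the values $-a_{ij}$ are $\lesssim R^{-\gamma}$, both individually and in sum.
- *Ends of anchors with $s+W<r<N$.* These have not been used in the earlier steps of Part 3, and $\psi_i$ vanishes to the right of $X_{s+K}$. Their supports have length $\lesssim KH$ and lie at distance $\gtrsim WH$ from that of $\psi_i$. By (4), the values $-a_{ij}$ are $\lesssim KW^{-1-\gamma}$ individually and $\lesssim W^{-\gamma}$ in sum.
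- *Inner nodes.* Their entries are $o(1)$.

By (13), $a_{ii}\ge\mu/\theta\ge\mu$. For large $W$ and $R$, the three kinds contribute at most $a_{ii}/2$ to (11). Therefore
$$
\theta m_i\ge\frac{\theta a_{ii}}{4W+4}\ge\frac{\mu}{4W+4}.
$$
Since $\gamma>0$, we can choose first $W$ and then $R$ so that this exceeds all the individual bounds above. This proves the assertion on $S_i$. Conditions (H1)–(H3) follow, because no node depends on $i$, and Lemma 4 eliminates $i$ within the block.

After $s=N-1$, the induction statement holds for $k+1$. The case $k=n$ is the first claim of the lemma. The diagonal bound follows from (13) for awake anchors, and from (3) for bridge nodes and for nodes that are not awake. ∎

## 5. Lower bound for the V-cycle

The next lemma turns small residuals into slow convergence. Let $E$ be the error operator of one V-cycle, and put $\nu=\varrho_1+\varrho_2$.

**Lemma 6.** *Suppose that the hierarchy reaches level $L$, that $e$ is energy-orthogonal to $V_L$, and that on each level $\ell<L$*
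$$
\sum_i\frac{(e,\psi_i)_1^2}{\|\psi_i\|_1^2}\le\xi^2\|e\|_1^2.\tag{14}
$$
*Then $\|e-E^ke\|_1\le2k\nu L\xi\|e\|_1$ for all $k\ge1$.*

**Proof.** The operator $E^k$ is a product of nonexpansive linear maps $T_j$, one for each sweep or coarsest solve. By telescoping, $\|e-E^ke\|_1\le\sum_j\|e-T_je\|_1$. The maps on levels $\ge L$ fix $e$.

On a finer level, put $r_i=(e,\psi_i)_1$ and $u=e-T_je=\sum u_i\psi_i$. A Jacobi sweep gives $\|u\|_1^2\le2\omega\|r\|_{D^{-1}}^2\le4\|r\|_{D^{-1}}^2$. A Gauss-Seidel sweep lowers the squared energy by $\|u\|_D^2$, so
$$
\|u\|_1^2=2r^Tu-\|u\|_D^2\le\|r\|_{D^{-1}}^2 .
$$
Each of these $k\nu L$ sweeps thus contributes at most $2\xi\|e\|_1$. ∎

**Theorem 2.** *For every $\beta\in(1/2,1)$ there is $c_\beta>0$ with the following property. Given $\tau_0>0$, there is a sequence of meshes of $\Omega$, with $M\to\infty$ and $h\to0$, which satisfy (7) for all $\alpha\in(0,1)$ and $\tau\ge\tau_0$.*

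*On any of these meshes, take any such $\alpha,\tau$ and any $\theta\in[0,1]$. Run Algorithm 1, with or without the second pass and with arbitrary tie-breaking, coarsening until at most $M^{c_\beta}$ unknowns remain. Then some error $e\ne0$ satisfies*
$$
\|E^ke\|_1\ge\big(1-k\nu M^{-c_\beta}\big)\|e\|_1\qquad\text{for all }k\ge1.
$$
*In particular, at least $M^{c_\beta}/(2\nu)$ cycles are needed to halve it.*

**Proof.** We first define the mesh. For large $n$, put $n_Z=(4Q)^n$ and $\theta_0=c_1n_Z^{-3}$, with a small $c_1=c_1(\beta)$. Take the following free meshes:

- one plain module of order $n$;
- one tuned module of order $n$ for each $\vartheta=2^{-j}\theta_1\ge\theta_0$, $j\ge0$;
- one *uniform module*, which has two sites at distance $1$, carrying a guard and a cluster of $n_Z$ equispaced nodes with spacing $\eta\le\delta/n_Z$.

There are $J\simeq n$ modules, and $n'\lesssim nQ^n$ nodes lie outside the equispaced cluster. Map the $j$-th module into $\Omega$ by $x\mapsto j/(J+1)+\varepsilon x$. We choose $\delta$, then $\eta$, then $\varepsilon$ sufficiently small. The resulting mesh has $M\simeq(4Q)^n$ and $h\lesssim1/n$, and it satisfies (7) for large $n$.

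Scaling the matrix does not affect the algorithm, so we replace $C$ by $\varepsilon^\gamma C/\zeta$. By (1), as $\varepsilon\to0$ this matrix converges to the direct sum of the free matrices of the modules. The convergence is uniform in $\alpha$ and $\tau\ge\tau_0$. In two cases we now find an error satisfying the hypotheses of Lemma 6 with
$$
\xi^2\lesssim2^{-\gamma n}.\tag{15}
$$

*Case 1: $\theta\ge\theta_0$.* Consider any sequence of runs with $\varepsilon\to0$. Pass to a subsequence along which $\theta$ converges, and all sets $S_i$ and all choices on levels below $L$ are constant.

We claim that on each of these levels the run converges to separate runs on the free modules, in the sense of Section 4.1. Suppose this holds up to some level. By Lemma 3 the guards are on schedule, even in modules not designed for this $\theta$. Each module therefore has at least two survivors, and every $m_i$ has a positive limit by (3) and (11). Entries between modules tend to zero, so these connections are weak. The weights converge, with $\pi_i\to1$, and hence so do the next Galerkin matrices. This proves the claim.

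Choose a module whose range contains the limit of $\theta$. Let $x',x''$ be the extreme nodes of its block of order $n$. By Lemma 5 and the constancy of the interpolation pattern, every $v\in V_L$ satisfies $v(x')=\pi'v_*$ and $v(x'')=\pi''v_*$. Here $v_*$ is the value at the survivor, and $\pi',\pi''\to1$. Define $e$ by
$$
(e,v)_1=\pi''v(x')-\pi'v(x'')\qquad(v\in V_0).
$$
Then $e$ is orthogonal to $V_L$. In the limit the $\psi_i$ form a nonnegative partition of unity, so Lemma 5 bounds the left side of (14) by a constant times $\Lambda^{n\gamma}$.

Now test with the function that decreases linearly from $1$ to $0$ across the block, is constant on each remaining side of the module, and vanishes at the nodes of the other modules. By (1), its limiting energy is at most $g_0(K^n\Lambda^n)^{-\gamma}$. Hence $\|e\|_1^2\gtrsim(K^n\Lambda^n)^\gamma$, and (15) holds eventually along the subsequence. As the original sequence was arbitrary, (15) holds for all runs once $\varepsilon$ is small.

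*Case 2: $\theta<\theta_0$.* Here level $0$ suffices. Let $Z$ be the equispaced cluster without its first two and last two nodes. For $i\in Z$ we claim that
$$
Z\setminus\{i\}\subset S_i,\qquad Z\setminus\{j\}\subset S_j\quad\text{for all }j\in S_i.\tag{16}
$$
If $j$ lies in the cluster, then $m_j\simeq\eta^{-\gamma}$. Also $-c_{ji'}\gtrsim\eta^{-\gamma}n_Z^{-3}$ for every $i'\in Z\setminus\{j\}$, by (4) and Lemma 2.1. So $j$ depends on $i'$ when $c_1$ is small.

If $j$ lies outside the cluster, $m_j$ is bounded independently of $\eta$. By (4), the entries $c_{ji'}$ with $i'\in Z$ are negative and differ by factors of at most $n_Z^3$. For $j\in S_i$ and small $\eta$, it follows that $-c_{ji'}\ge n_Z^{-3}\theta m_i\ge\theta m_j$. This proves (16).

By (16), the first pass puts at most one C-point in $Z$. Once $Z$ contains a C-point, second-pass visits to nodes of $Z$ add nothing. Every other visit adds at most one point. The total number $n_C$ of C-points is therefore $\lesssim n'$.

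Choose $n_C+1$ disjoint sets $Z_r\subset Z$, each consisting of $n_1\gtrsim n_Z/n'$ consecutive nodes, with $n_1$ odd. By a dimension count, some nonzero functional
$$
F(v)=\sum_rf_r\sum_{i\in Z_r}v(x_i)
$$
vanishes on $V_1$. Normalize it by $\sum f_r^2=1$, and define $e$ by $(e,v)_1=F(v)$. The left side of (14) on level $0$ is $\simeq n_1\eta^\gamma$.

Let $v$ be the sum of the tent functions of height $f_r$ on the sets $Z_r$, so that $F(v)\simeq n_1$. In the coordinates of the module, split (6) at $y-x=H=n_1\eta$. This gives
$$
B(v,v)\lesssim H^{1-\gamma}\|v'\|_{L^2}^2+H^{-1-\gamma}\|v\|_{L^2}^2\lesssim H^{-\gamma}.
$$
The mass term is negligible for small $\varepsilon$. Thus $\|e\|_1^2\ge F(v)^2/\|v\|_1^2\gtrsim n_1^{2+\gamma}\eta^\gamma$. Lemma 6 applies with $1$ in place of $L$ and $\xi^2\lesssim n_1^{-1-\gamma}\lesssim n4^{-n}$, which implies (15).

Finally, put
$$
c_\beta=\frac{\gamma\ln2}{3\ln(4Q)},
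$$
so that $M^{c_\beta}\simeq2^{\gamma n/3}$. In Case 1 each guard has at least $2^n>M^{c_\beta}$ survivors up to level $L$, so the hierarchy does reach that level. By (15), $2L\xi\lesssim n2^{-\gamma n/2}$, which is below $M^{-c_\beta}$ for large $n$. Lemma 6 completes the proof. ∎

**Corollary 1.** *No rule that computes a level-independent tolerance $\theta\in[0,1]$ from the matrix makes Algorithm 1, with a fixed number of sweeps and a bounded coarsest grid, converge uniformly on all meshes satisfying (7).*

**Remark 1.** For a fixed $\theta>0$, Theorem 1 shows that the two-grid method converges uniformly on the meshes of Theorem 2. The loss then comes from the recursion.

**Remark 2.** Nonlocality is essential. For a tridiagonal M-matrix, as in integer-order diffusion, the choice $\theta=0$ with the second pass makes the F-points uncoupled. Direct interpolation is then exact elimination, and the V-cycle with F-point relaxation is a direct solver [6]. Theorem 2 shows that no such choice exists for any $\beta\in(1/2,1)$.

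## 6. Conclusion

We have shown that the two-grid convergence of classical AMG for the CR-FDE needs neither a uniform mesh nor the M-matrix property: for a fixed positive tolerance, condition (7) suffices. Under the same condition the V-cycle can require polynomially many iterations, even when the tolerance is chosen optimally for the given matrix. The reference formula of [1] therefore has no replacement that is valid on all meshes.

Our meshes have unbounded ratios between neighboring elements, and the exponent $c_\beta$ is small and has not been optimized. The result does not conflict with the uniform-mesh experiments of [1]. Shape-regular meshes, tolerances that vary with the level, and Krylov acceleration are not covered by the lower bound.
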